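\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Abar}{\overline{\mathcal{A}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\app}{\mathcal{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\widehat{f}}
\newcommand{\defect}{\mathsf{d}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\nL}[2][\xi]{\|#2\|_{#1}}
\newcommand{\nH}[2][\xi]{\|#2\|_{\mathbb{H}^1(#1)}}
\newcommand{\iL}[3][\xi]{\langle #2,#3\rangle_{#1}}
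\newcommand{\iH}[2]{\langle #1,#2\rangle_{\mathbb{H}^1(\xi)}}
\newcommand{\assume}[2]{\begin{mdframed}\textbf{(#1)}\quad #2\end{mdframed}}

\begin{document}

\begin{center}
{\bf\LARGE The optimal approximation factor for continuous-time policy evaluation: limits of the blessing of ellipticity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how well the value function of an elliptic diffusion can be learned in the first-order Sobolev norm when the linear function class is misspecified. Existing guarantees bound the squared error by an unspecified multiple of the best squared approximation error. We show that the smallest multiple attainable from a trajectory of polynomial length is $(\frac14+o(1))\kappa$ as $\kappa\to\infty$. Here the P\'eclet number $\kappa$ is the size of the irreversible part of the drift divided by the diffusivity.

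The lower bound holds for every estimator, even one that knows the reward and watches the path continuously for a time exponential in the dimension. It has no counterpart in $\mathbb{L}^2$, where Monte Carlo regression has factor one. The upper bound is attained by combining Monte Carlo with the least-squares temporal-difference (LSTD) method, whereas LSTD alone can have a factor of order $\kappa^2$. If the stationary score is also bounded by $L$, the optimal factor is of order $\min(\kappa,L^2)$ for large $\kappa$ and $L$, up to logarithms of $L$.
\end{abstract}

\section{Introduction}

In continuous-time control, policy improvement is driven by the gradient of the value function. A critic must therefore be accurate in a norm that controls first derivatives, even when its function class does not contain the truth. Recent work shows that ellipticity makes this possible, at the cost of a multiplicative constant. This paper determines that constant.

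Consider the diffusion
\begin{align}\label{eq:sde}
 dX_t=b(X_t)\,dt+\sqrt{2\lambda}\,dB_t
\end{align}
on a $d$-dimensional flat torus, with generator $\A=\lambda\Delta+b\cdot\nabla$ and stationary density $\xi$. For a reward $r$ and a discount rate $\beta>0$, the value function
\[
 \fs(x):=\E\Big[\int_0^\infty e^{-\beta t}r(X_t)\,dt\ \Big|\ X_0=x\Big]
\]
solves $(\beta-\A)\fs=r$. The drift is unknown, and one stationary trajectory of length $T$ is observed at stepsize $\eta$. Given a finite-dimensional space $\K$ of functions, put
\[
 \app^*:=\inf_{f\in\K}\nH{f-\fs}.
\]
Building on the population analysis of Mou and Zhu~\cite{MZ24}, Mou~\cite{Mou25} proved for LSTD a bound of the form
\begin{align}\label{eq:oracle}
 \nH{\fh-\fs}^2\le c_1(\app^*)^2+\big(\text{terms that vanish as }T\to\infty,\ \eta\to0\big).
\end{align}
The \emph{approximation factor} $c_1$ stays bounded as $\eta\to0$, although the effective horizon of the sampled chain diverges. This is the population side of the ``blessing of ellipticity''. The term $c_1(\app^*)^2$ is also the only one in~\eqref{eq:oracle} that more data cannot reduce. The argument behind it divides by a coercivity constant of order $\min(\beta,\lambda)$, so for a drift of unit size it gives at best $c_1\asymp\lambda^{-2}$. Two questions arise.
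\begin{enumerate}
\item Can another estimator reduce $c_1$ to a universal constant? In the $\mathbb{L}^2(\xi)$ norm the answer is yes: with trajectory data, regression on the observed returns has factor one.
\item If not, which property of the diffusion governs the best factor, and does LSTD attain it?
\end{enumerate}
We answer both in terms of the P\'eclet number $\kappa=\|b-\lambda\nabla\log\xi\|_\infty/\lambda$.
\begin{itemize}
\item We prove that every estimator has factor at least $(1-\varepsilon)\kappa/4$ on a family of instances with two features, a known reward and polynomial mixing time, unless $T$ is exponential in $d$ (Theorem~\ref{thm:lower}). The dimension may be anywhere between $C\log\kappa$ and $c\sqrt\kappa$. On the same instances, a single policy gradient cannot be estimated to inverse-polynomial accuracy.
\item We give an estimator with factor $1+\kappa/4$ and polynomial sample complexity, for every discount rate (Theorem~\ref{thm:upper}). The constant $1/4$ is therefore sharp. A second estimator has factor $1+\|\nabla\log\xi\|_\infty^2$, with no dependence on $\lambda$, and this is optimal up to logarithms.
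\end{itemize}

Section~\ref{sec:preliminaries} describes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} lists what remains open.

\paragraph{Notations:} We write $|\cdot|$ for the Euclidean or Frobenius norm and $\TV$ for total variation distance. The inner product and norm of $\mathbb{L}^2(\xi)$ are $\iL{\cdot}{\cdot}$ and $\nL{\cdot}$, and $\iH{f}{g}:=\iL{f}{g}+\iL{\nabla f}{\nabla g}$. The semigroup of~\eqref{eq:sde} is $(\mathcal P_t)_{t\ge0}$. We let $\rho_*$ be the largest constant such that $\rho_*\mathrm{var}_\xi(f)\le\nL{\nabla f}^2$ for all $f$.

\subsection{Additional related works}

\paragraph{Continuous-time RL:} Temporal-difference methods for diffusions are analyzed in~\cite{JZ22,KB22,MZ24,Mou25}, and Sobolev oracle inequalities are extended to off-policy control in~\cite{Mou26}. These works prove upper bounds. We know of no earlier information-theoretic lower bound on the factor in~\eqref{eq:oracle}.

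\paragraph{Optimal approximation factors:} In discrete time, the basic upper bound is due to Tsitsiklis and Van Roy~\cite{TVR97}. The closest lower bounds are those of Mou, Pananjady and Wainwright~\cite{MPW23} and of Amortila, Jiang and Szepesv\'ari~\cite{AJS23}. Both concern independent transitions, and~\cite{MPW23} points out that a trajectory removes the obstruction in $\mathbb{L}^2$. From that paper we take the idea of hiding random signs in a large state space, so that they are exposed only by repeated visits. Here the signs must be hidden from an observer of the entire path of a uniformly elliptic process.

Ollivier~\cite{Oll18} showed that temporal-difference learning minimizes a Dirichlet norm when the chain is reversible. He observed that the missing term in the irreversible case resembles the double-sampling problem for the Bellman error (see~\cite[Chapter 11]{SB18}). Theorem~\ref{thm:lower} shows that no algorithm avoids this difficulty. In the same spirit, likelihood-ratio estimators of linear response~\cite{PSW19} use the driving noise, which cannot be read off a trajectory with unknown drift.

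\paragraph{Classical tools:} That a mixture of diffusions can be Markov in its own filtration is a classical fact; see Rogers and Pitman~\cite{RP81}. We combine it with the formula for the time-reversed drift~\cite{HP86}. The energy argument in our upper bound is of a standard type for convection--diffusion equations~\cite{RST08}. What we add there is that trajectory data allow the reaction coefficient to be chosen freely, and that the right choice is optimal among all estimators.

\section{Preliminaries}\label{sec:preliminaries}

The state space is $(\R/P\mathbb Z)^d$ for some $P>0$. The functions $b$ and $r$ are smooth, and $\K$ is an $m$-dimensional space of smooth functions. The learner knows $\lambda$, $\beta$ and $\K$, and observes $(X_{k\eta},R_{k\eta})_{0\le k\le T/\eta}$ with $X_0\sim\xi$. Given the path, the rewards $R_{k\eta}\in[-1,1]$ are independent with means $r(X_{k\eta})$. This is the torus version of the model in~\cite{Mou25}, with diffusion matrix $\Lambda=2\lambda I$.

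\subsection{Current velocity and the energy identity}

The \emph{current velocity} is $v:=b-\lambda\nabla\log\xi$. It vanishes exactly when the process is reversible. The Fokker--Planck equation $\lambda\Delta\xi=\nabla\cdot(b\xi)$ says that $\nabla\cdot(v\xi)=0$. Integration by parts therefore gives
\begin{align}\label{eq:energy}
 -\iL{\A f}{g}=\lambda\iL{\nabla f}{\nabla g}-\iL{v\cdot\nabla f}{g},
 \qquad \iL{v\cdot\nabla f}{f}=0.
\end{align}
Taking $g=f$, we obtain
\begin{align}\label{eq:stability}
 \min(\beta,\lambda)\nH{f}\le\nL{(\beta-\A)f},
 \qquad \mathrm{var}_\xi(\mathcal P_tf)\le e^{-2\lambda\rho_*t}\,\mathrm{var}_\xi(f).
\end{align}

\subsection{Motivating example: LSTD and Monte Carlo on a circle}\label{sec:example}

Take $d=1$, $P=2\pi$ and $b\equiv\kappa\lambda$, so that $\xi$ is uniform. The scale of the reward does not affect the factor, and we ignore it here.

Let $\K=\mathrm{span}(\cos x)$ and $\fs=\sin x$, so that $\app^*=1$. The population LSTD equation $\iL{(\beta-\A)(\bar f-\fs)}{\cos x}=0$ has the solution $\bar f=-\frac{\kappa\lambda}{\beta+\lambda}\cos x$. Its factor is $1+(\frac{\kappa\lambda}{\beta+\lambda})^2$, which is at least $1+\kappa^2/4$ when $\beta\le\lambda$.

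Now let $\K=\mathrm{span}(1+k^{-1/2}\cos kx)$ and $\fs=1$, so that $\app^*\le1$. Monte Carlo regression converges to the $\mathbb{L}^2$ projection of $\fs$, whose squared Sobolev error is at least $2k/9$. Its factor is thus unbounded even when $\kappa=0$.

\section{Main results}\label{sec:main}

Neither method in Section~\ref{sec:example} is optimal, so we first define two others. Put $N:=\lfloor T/(2\eta)\rfloor$ and form the returns
\[
 G_k:=\sum_{j=0}^{N-1}\nu_jR_{(k+j)\eta},\qquad \nu_j:=\int_{j\eta}^{(j+1)\eta}e^{-\beta t}\,dt.
\]
Given $\kappa\ge0$, set $\beta':=\lambda(1+\kappa)$. The \emph{shifted LSTD} estimator is the function $\fh_1\in\K$ such that, for all $g\in\K$,
\begin{align}\label{eq:est1}
 \frac1N\sum_{k=0}^{N-1}g(X_{k\eta})\Big\{\beta'\fh_1(X_{k\eta})-\frac{\fh_1(X_{(k+1)\eta})-\fh_1(X_{k\eta})}{\eta}-R_{k\eta}-(\beta'-\beta)G_k\Big\}=0.
\end{align}
The \emph{corrected Monte Carlo} estimator is $\fh_2:=\widetilde f+u$. Here $\widetilde f\in\K$ is the least-squares fit to the pairs $(X_{k\eta},G_k)_{k<N}$, and $u\in\K$ satisfies, for all $g\in\K$,
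\begin{align}\label{eq:est2}
 \frac1N\sum_{k=0}^{N-1}\Big\{(ug+\nabla u\cdot\nabla g)(X_{k\eta})+\big(G_k-\widetilde f(X_{k\eta})\big)\Delta g(X_{k\eta})\Big\}=0.
\end{align}

\subsection{Assumptions}

The approximation factor will be expressed through two parameters. The second one also appears in~\cite{MZ24,Mou25}.
\assume{Pe$(\kappa)$}{The current velocity satisfies $\|v\|_\infty\le\kappa\lambda$.}
\assume{SL$(L)$}{The stationary score satisfies $\|\nabla\log\xi\|_\infty\le L$.}
Everything on which the sample complexity may depend is collected in one number $M\ge2$.
\assume{Size$(M)$}{The quantities $d$, $m$, $\lambda^{\pm1}$, $\beta^{\pm1}$, $\rho_*^{-1}$ and the supremum norms of $b$, $\nabla\log\xi$, $\nabla r$, $\nabla^2r$ are at most $M$. Every $g\in\K$ satisfies $|g|+|\nabla g|+|\nabla^2g|\le M\nL{g}$ pointwise.}
The last condition plays the role of the regularity, hyper-contractivity and boundedness conditions on the features in~\cite{Mou25}.

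\subsection{Main statistical guarantees}

Our main result is the following lower bound. Subscripts indicate the instance to which an object belongs.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are positive constants $c$, $C$ and $(C_k)_{k\ge0}$ with the following property. Let $\lambda\in(0,\frac12]$, $\beta>0$ and $M:=\max(\lambda^{-1},\beta,\beta^{-1})$, and let the integer $d$ satisfy
\begin{align}\label{eq:range}
 C\log M\le d\le c/\sqrt\lambda.
\end{align}
Then there exist a $d$-dimensional torus, a reward with $|r|\le1$, a two-dimensional space $\K$, a number $\app_0\ge M^{-C}$, a drift $b_\circ$ and a finite family of drifts $(b_\sigma)$ such that:
\begin{enumerate}
\item[(a)] Every instance satisfies \textup{Pe}$((1+\varepsilon)/\lambda)$, \textup{SL}$(Cd/\sqrt\lambda)$ and \textup{Size}$(M^C)$. Moreover $\|b\|_\infty\le1+\varepsilon$, $\rho_*^{-1}\le Cd^6$, and the derivatives of order $k$ of $b$ and $r$ are bounded by $M^{C_k}$.
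\item[(b)] We have $\app^*_\circ=0$, and $\app^*_\sigma\le\app_0$ for all $\sigma$.
\item[(c)] For $T\le e^{cd}$, every estimator $\fh$ based on the continuous path $(X_t)_{0\le t\le T}$ satisfies
\[
 \max_\sigma\Prob_\sigma\Big(\nH[\xi_\sigma]{\fh-\fs_\sigma}^2\ge\frac{1-\varepsilon}{4\lambda}\,\app_0^2\Big)
 \ \ge\ \Prob_\circ\Big(\nH[\xi_\circ]{\fh-\fs_\circ}\le\app_0\Big)-e^{-cd}.
\]
\end{enumerate}
\end{theorem}
\noindent The proof occupies Sections~\ref{sec:construction} and~\ref{sec:proof-lower}.

In words, an estimator that is accurate on one well-specified instance must inflate the squared approximation error by nearly $1/(4\lambda)$ on another. The estimator may be randomized, may know $r$ and the whole family, and need not take values in $\K$. With noiseless rewards the discrete observations are functions of the path, so every stepsize is covered.

In the notation of~\cite{Mou25}, the theorem forces $c_1\ge(1-o(1))\|b\|_\infty/(2\lambda_{\min})$ on these instances, for any estimator whose other error terms and required trajectory length are polynomial in the problem parameters. This remains so if the polynomials involve derivative bounds of any fixed order.

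The next result shows that the constant cannot be increased.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Assume \textup{Size}$(M)$, \textup{SL}$(L)$ and \textup{Pe}$(\kappa)$ with $\kappa\le2M^2$. Let $\delta\in(0,1)$, and suppose that $\eta+(\delta T)^{-1/2}\le M^{-C}$. With probability at least $1-\delta$, both estimators are well defined and
\begin{align*}
 \nH{\fh_1-\fs}&\le\sqrt{1+\kappa/4}\;\app^*+M^C\big(\eta+(\delta T)^{-1/2}\big),\\
 \nH{\fh_2-\fs}&\le\sqrt{1+L^2}\;\app^*+M^C\big(\eta+(\delta T)^{-1/2}\big).
\end{align*}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-upper}.

The restriction on $\kappa$ costs nothing, since Size$(M)$ implies Pe$(2M^2)$. Neither factor depends on $\beta$, $d$ or the smoothness of the drift. We have not optimized the remainder, which is much cruder than the one in~\cite{Mou25}.

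\subsubsection{Some consequences}

Call a function $\alpha(\kappa,L)$ \emph{attainable} if there is an exponent $p$ with the following property. For all $\kappa$, $L$ and $M$, some estimator using a trajectory of length $M^p$, at a stepsize of its choice, satisfies
\[
 \Prob\Big(\nH{\fh-\fs}\le\sqrt{\alpha(\kappa,L)}\;\app^*+1/M\Big)\ge3/4
\]
on every instance obeying Pe$(\kappa)$, SL$(L)$ and Size$(M)$. Since $M$ can always be increased, this amounts to sample complexity polynomial in the size and the inverse accuracy.

\begin{corollary}\label{cor:factor}
The function $1+\min(\kappa/4,L^2)$ is attainable. Conversely, if $\alpha$ is attainable and $\varepsilon\in(0,1)$, there is $c>0$ such that, for all sufficiently large $\kappa$ and $L$,
\[
 \alpha(\kappa,L)\ge\min\Big\{(1-\varepsilon)\frac\kappa4,\ \frac{cL^2}{\log^2L}\Big\}.
\]
\end{corollary}

The optimal factor is thus $(\frac14+o(1))\kappa$ when $\kappa\to\infty$ and $L/(\sqrt\kappa\log\kappa)\to\infty$. A bound on either $\kappa$ or $L$ gives a bounded factor, and without one of them no bounded factor is attainable.

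Sobolev error matters because it controls policy gradients. For a vector field $\mathsf u$, put $\mathcal J:=\E_\xi[\mathsf u\cdot\nabla\fs]$. Then $\mathcal J/\beta$ is the derivative of the expected return from the initial law $\xi$ when the drift is perturbed in the direction $\mathsf u$.

\begin{corollary}\label{cor:gradient}
In Theorem~\ref{thm:lower}, with $C$ large enough, there is a known smooth field with $|\mathsf u|\le1$ for which the following holds. For $T\le e^{cd}$, every estimator of $\mathcal J$ errs by at least $M^{-C}$ with probability at least $\frac12-e^{-cd}$ on one of the instances.
\end{corollary}
\noindent Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Technical highlight: a coin that has already been tossed}

A Brownian motion started at zero, with a drift $\pm1$ chosen by a hidden fair coin, has the same law as the diffusion with drift $\tanh x$. The two processes respond differently to a push. In the second, a push changes the probability of escaping to $+\infty$. In the first, it does not.

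We embed this ambiguity in a fully observed ergodic diffusion. One coordinate is a clock that circles at roughly unit speed. During each lap, $n$ other coordinates branch left or right and produce a random address $a\in\{\pm1\}^n$. One last coordinate then branches with sign $w_*$, and all branches merge again. Under $b_\circ$ the noise decides $w_*$. Under $b_\sigma$ we have $w_*=\sigma(a)$ for a Boolean function $\sigma$. For random $\sigma$, the two look alike until an address repeats.

Let $t$ be the clock, centered at the last branching. Up to a common term and exponentially small errors, the two value functions will be $\chi(t)\theta$ and $\chi(t)w_*$. Here $\theta$ is the conditional mean of $w_*$ under $b_\circ$, and $\chi$ is a profile of our choice. Only the first function lies in $\K$. The martingale $\theta$ moves quickly from $0$ to $\pm1$, so $\chi\theta$ has squared gradient about $\chi(0)^2/(2\lambda)$ per lap. The squared Sobolev norm of $\chi w_*$ is $\int(\chi^2+\chi'^2)$ per lap. The ratio is largest for $\chi=e^{-|t|}$, where it equals $1/(4\lambda)$.

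There are two obstacles to making this rigorous. First, ellipticity makes the clock noisy, yet the path laws must agree to exponential accuracy. We achieve this by letting the branches follow a nonlinear differential equation under which they share one time-reversed drift. Second, all instances must have the same reward, whatever the value of $\beta$. We achieve this by choosing the common term to solve a transport equation.

\section{Proofs}\label{sec:proofs}

We build the hard instances first, and then prove the two theorems in turn.

\subsection{Construction of the hard instances}\label{sec:construction}

Put $n:=d-2$ and $\varepsilon_0:=\varepsilon/8$. Throughout the lower bound, $c$ and $C$ denote positive constants depending only on $\varepsilon$, and $C_k$ may also depend on $k$. The constants in~\eqref{eq:range} are fixed last. We may therefore take $n/\log M$ as large, and $n\sqrt\lambda$ as small, as we wish. In particular $n\le M$. A quantity is \emph{negligible}, written $\negl$, if its size is at most $M^Ce^{-cn}$. We write $A\approx B$ when $A-B$ is negligible.

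\paragraph{Profiles:} By approximating $e^{-|t|}$, choose a smooth function $\chi$ supported in an interval $[-\ell,\ell]$ with
\begin{align}\label{eq:chi}
 \chi(0)=1,\qquad\int(\chi^2+\chi'^2)\le2(1+\varepsilon_0).
\end{align}
Let $\Theta(u):=\E\tanh^2(u^2+uZ)$ for $Z\sim\mathcal N(0,1)$. This function tends to $0$ as $u\to0$ and to $1$ as $u\to\infty$, and $-\int_0^\infty\chi\chi'=\frac12$. By dominated convergence we can fix $\gamma\ge1$ so large that
\begin{align}\label{eq:gamma}
 -\int\chi(t)\chi'(t)\,\Theta(\mu(t))\,dt\ge\frac{1-\varepsilon_0}2
\end{align}
for every continuous $\mu\ge0$ with $\mu(t)\le e^{\gamma t/2}$ on $[-\ell,0]$ and $\mu(t)\ge e^{\gamma t/2}$ on $[0,\ell]$. The choices of $\chi$, $\ell$ and $\gamma$ depend only on $\varepsilon$. The shape of a branch is given by the next lemma.

\begin{lemma}\label{lem:profile}
There is a smooth nondecreasing function $\mu$ with $\mu=0$ on $(-\infty,-3n]$, $\mu(0)=1$ and $\mu=3\sqrt n$ on $[3n,\infty)$, such that the defect $\defect:=(\gamma+\lambda\mu'^2)\mu-\mu'-\lambda\mu''$ satisfies the following.
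\begin{enumerate}
\item[(a)] Where $2e^{-n}\le\mu\le2\sqrt n$, we have $\defect=0$ and $\gamma/2\le\mu'/\mu\le2\gamma$.
\item[(b)] Where $\mu\le2e^{-n}$, we have $|\defect|\le Ce^{-n}$.
\item[(c)] Everywhere, $|\mu'|+\lambda|\mu''|\le C\sqrt n$ and $|\mu^{(k)}|\le M^{C_k}$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:profile}.

Fix a smooth even function $U_0$ that is nondecreasing on $[0,\infty)$, equals $z^2/2$ for $|z|\le10$, and is constant for $|z|\ge11$. Put $U(z):=nU_0(z/\sqrt n)$, so that $|U'|\le C\sqrt n$. Fix also a smooth even cutoff $\zeta:\R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $(-4,4)$.

\paragraph{Tubes:} Let $P:=14n(n+2)$ and $h:=\sqrt{\lambda/\gamma}$. Write a state as $(s,y_1,\dots,y_{n+1})$, with clock $s\in[0,P)$ and $y_i\in[-P/2,P/2)$. We call $\{s\le P/2\}$ the \emph{branching half} and $\{s>P/2\}$ the \emph{merging half}. Set
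\[
 \mu_i(s):=\mu\big(\min(s,P-s)-7ni\big),\qquad \defect_i(s):=\defect\big(\min(s,P-s)-7ni\big).
\]
Near any $s$, at most one $\mu_i$ is non-constant, and the others equal $0$ or $3\sqrt n$. Within distance $4n$ of $s=0$ all of them vanish. Within distance $4n$ of $s=P/2$ all of them equal $3\sqrt n$.

For a word $w\in\{\pm1\}^{n+1}$, define
\[
 z_i^w:=y_i/h-w_i\mu_i(s),\qquad
 \xi_w\propto\exp\Big(-\sum_iU(z_i^w)\Big),\qquad
 \Tube_w:=\Big\{\max_i|z_i^w|<\sqrt n\Big\}.
\]
Since $U$ is constant at large arguments, $\xi_w$ is a smooth density on the torus. Its normalizing constant does not depend on $w$, and $s$ is uniform under it. Because $\int e^{-U(y/h)}dy\ge h$,
\begin{align}\label{eq:tail}
 \xi_w\Big(\max_i|z_i^w|\ge\sqrt n/2\Big)\le(n+1)(P/h)e^{-n/8}=\negl.
\end{align}

\paragraph{Drifts:} Let $c_w^\pm$ be the vector field with clock component $\pm1$ and $y_i$-component
\[
 -h(\gamma+\lambda\mu_i'^2)U'(z_i^w)+hw_i(\pm\mu_i'-\lambda\mu_i'').
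\]
Both fields leave $\xi_w$ stationary. To see this, write $\partial_i=\partial/\partial y_i$, and let $j$ be the only index for which $\mu_j$ may be non-constant near $s$. Then $\partial_i\xi_w=-h^{-1}U'(z_i^w)\xi_w$, and
\[
 \partial_s\xi_w=-hw_j\mu_j'\partial_j\xi_w,\qquad
 \partial_s^2\xi_w=-hw_j\mu_j''\partial_j\xi_w+h^2\mu_j'^2\partial_j^2\xi_w.
\]
Using $\gamma h^2=\lambda$, we find
\begin{align}\label{eq:FP}
 \nabla\cdot(c_w^\pm\xi_w)
 =\pm\partial_s\xi_w+\lambda\sum_i\partial_i^2\xi_w+\lambda h^2\mu_j'^2\partial_j^2\xi_w+hw_j(\pm\mu_j'-\lambda\mu_j'')\partial_j\xi_w
 =\lambda\Delta\xi_w.
\end{align}
Now define
\[
 (c_w,\ b_w):=\begin{cases}(c_w^-,\ 2\lambda\nabla\log\xi_w-c_w^-)&\text{on the branching half},\\
 (c_w^+,\ c_w^+)&\text{on the merging half}.\end{cases}
\]
Near $s=0$ and $s=P/2$, both formulas for $b_w$ give $(1,(-h\gamma U'(z_i^w))_i)$. Hence $b_w$ is smooth, and by~\eqref{eq:FP} its stationary density is $\xi_w$. Near $s=0$, neither $b_w$ nor $\xi_w$ depends on $w$. The purpose of Lemma~\ref{lem:profile} is that, whenever $|z_i^w|\le10\sqrt n$,
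\begin{align}\label{eq:common}
 \text{the $y_i$-component of $c_w$ equals }-(\gamma+\lambda\mu_i'^2)y_i+hw_i\defect_i(s).
\end{align}

\paragraph{Instances:} For a nonempty set $\W\subset\{\pm1\}^{n+1}$ and $w\in\W$, put
\[
 \xi_\W:=\frac1{|\W|}\sum_{w\in\W}\xi_w,\qquad
 \pi_w:=\frac{\xi_w}{|\W|\,\xi_\W},\qquad
 b_\W:=\sum_{w\in\W}\pi_wb_w,\qquad c_\W:=\sum_{w\in\W}\pi_wc_w.
\]
The Fokker--Planck equation is linear in the pair $(\xi,b\xi)$, so $\xi_\W$ is the stationary density for $b_\W$. Let $\A_w$ and $\A_\W$ be the generators with drifts $b_w$ and $b_\W$, and let $\Prob_\W$ be the stationary path law under $b_\W$. Our instances correspond to the sets
\[
 \W_\circ:=\{\pm1\}^{n+1},\qquad
 \W_\sigma:=\{(a,\sigma(a)):a\in\{\pm1\}^n\}\quad\text{for }\sigma:\{\pm1\}^n\to\{\pm1\}.
\]
We shorten these subscripts to $\circ$ and $\sigma$. Note that $\xi_\sigma\le2\xi_\circ$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

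We use four lemmas. The first records the regularity of the instances. Let $e_s$ be the unit vector in the clock direction.

\begin{lemma}\label{lem:reg}
For every nonempty $\W$,
\[
 |b_\W-e_s|+|v_\W-e_s|\le Cn\sqrt\lambda,\qquad|\nabla\log\xi_\W|\le Cn/\sqrt\lambda,\qquad\rho_*^{-1}\le P^3.
\]
The derivatives of order $k$ of $b_\W$ and $c_w^\pm$ are bounded by $M^{C_k}$, and those of $\pi_w$ by $M^{C_k}\pi_w$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:reg}.

The second lemma compares one tube with the mixture. Say that $w'$ is \emph{separated} from $w$ at clock value $s$ if $w_i'\ne w_i$ for some $i$ with $\mu_i(s)\ge2\sqrt n$.

\begin{lemma}\label{lem:tube}
Let $w\in\W$. The following hold uniformly on $\Tube_w$.
\begin{enumerate}
\item[(a)] The sum of $\pi_{w'}+|\nabla\pi_{w'}|+|\nabla^2\pi_{w'}|$ over all $w'\in\W$ separated from $w$ is negligible.
\item[(b)] On the merging half, $b_w\approx b_\W$.
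\item[(c)] On the branching half, $b_w-b_\W\approx2\lambda\nabla\log\pi_w$ and $\A_w\log\pi_w\approx\lambda|\nabla\log\pi_w|^2$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-tube}. From it we deduce that the path laws are close and that the value functions are far apart.

\begin{lemma}\label{lem:TV}
If $\sigma$ is a uniformly random Boolean function and $T\le e^{cd}$, then $\TV(\Prob_\circ,\E_\sigma\Prob_\sigma)\le e^{-cd}$.
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-TV}.

\begin{lemma}\label{lem:value}
There are a number $\app_0\ge M^{-C}$ and smooth functions $\psi_1,\psi_2,r$, with $|r|\le1$ and with derivatives of each order $k\ge0$ bounded by $M^{C_k}$, such that:
\begin{enumerate}
\item[(a)] $\fs_\circ=\psi_1+\psi_2$, and $\nH[\xi_\sigma]{\fs_\sigma-\psi_1}\le\app_0$ for every $\sigma$.
\item[(b)] The products $\iL{\psi_i}{\psi_j}$ and $\iL{\nabla\psi_i}{\nabla\psi_j}$ are the same in all instances, and
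\[\nL{\nabla\psi_2}^2\ge\frac{1-\varepsilon/2}{4\lambda}\,\app_0^2.\]
\item[(c)] $\nL{a_1\psi_1+a_2\psi_2}\ge M^{-C}(|a_1|+|a_2|)$ for all real $a_1,a_2$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-value}.

To prove the theorem, take $\K=\mathrm{span}(\psi_1,\psi_2)$. Parts (a) and (b) follow from Lemmas~\ref{lem:reg} and~\ref{lem:value}. For part (c), suppose that $\nH[\xi_\circ]{\fh-\fs_\circ}\le\app_0$. Since $\xi_\sigma\le2\xi_\circ$, for every $\sigma$ we have
\begin{align*}
 \nH[\xi_\sigma]{\fh-\fs_\sigma}
 &\ge\nH[\xi_\sigma]{\psi_2}-\nH[\xi_\sigma]{\fs_\sigma-\psi_1}-\nH[\xi_\sigma]{\fh-\fs_\circ}\\
 &\ge\Big(\sqrt{\tfrac{1-\varepsilon/2}{4\lambda}}-1-\sqrt2\Big)\app_0\ \ge\ \sqrt{\tfrac{1-\varepsilon}{4\lambda}}\;\app_0,
\end{align*}
where the last step uses that $\lambda$ is small. So the event on the right of (c) is contained in the event on the left, for every $\sigma$. By Lemma~\ref{lem:TV}, its probabilities under $\Prob_\circ$ and $\E_\sigma\Prob_\sigma$ differ by at most $e^{-cd}$. This proves the theorem.

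\subsubsection{Proof of Lemma~\ref{lem:tube}}\label{sec:proof-tube}

On $\Tube_w$ we have $|z_i^{w'}|<7\sqrt n$ for all $i$ and $w'$. All these arguments lie where $U$ is quadratic, so
\[
 \pi_{w'}\le\frac{\xi_{w'}}{\xi_w}=\prod_{i:\,w_i'\ne w_i}\exp\big(-2\mu_i(\mu_i+w_iz_i^w)\big).
\]
A factor with $\mu_i\ge2\sqrt n$ is at most $e^{-4n}$. At most one index has $0<\mu_i<2\sqrt n$, and its factor is at most $e^{n/2}$. Hence $\pi_{w'}\le e^{-3n}$ for separated $w'$. There are at most $2^{n+1}$ words, so Lemma~\ref{lem:reg} gives (a).

By~\eqref{eq:common}, the field $c_w-c_{w'}$ has clock component zero and $y_i$-component $h(w_i-w_i')\defect_i(s)$. In particular it is divergence-free. By Lemma~\ref{lem:profile}, it is negligible unless $w'$ is separated from $w$. Writing $c_w-c_\W=\sum_{w'}\pi_{w'}(c_w-c_{w'})$, and using (a) and $|\nabla\pi_{w'}|\le M^C\pi_{w'}$, we obtain
\begin{align}\label{eq:cclose}
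 c_w-c_\W\approx0,\qquad\nabla\cdot(c_w-c_\W)\approx0.
\end{align}
This proves (b).

On the branching half we have $b_\W=2\lambda\nabla\log\xi_\W-c_\W$, which gives the first claim in (c). Since $\lambda\Delta\xi_\W=\nabla\cdot(c_\W\xi_\W)$, the product rule shows that
\[
 \xi_\W\,\A_\W g=\lambda\Delta(g\xi_\W)-\nabla\cdot(c_\W\, g\xi_\W)
\]
there, for every smooth $g$. Take $g=\pi_w$ and apply~\eqref{eq:FP} and~\eqref{eq:cclose}:
\[
 \A_\W\log\pi_w+\lambda|\nabla\log\pi_w|^2=\frac{\A_\W\pi_w}{\pi_w}=\frac{\nabla\cdot\big((c_w-c_\W)\xi_w\big)}{\xi_w}\approx0.
\]
Adding $(b_w-b_\W)\cdot\nabla\log\pi_w\approx2\lambda|\nabla\log\pi_w|^2$ gives the second claim.

\subsubsection{Proof of Lemma~\ref{lem:TV}}\label{sec:proof-TV}

Total variation is nondecreasing in $T$. It therefore suffices to treat $T=J:=\lceil e^{c_0n}\rceil$, for a small constant $c_0$ chosen at the end. As $n$ is large, $J\ge4P$. We compare $\Prob_\W$ with a process that draws a fresh word from $\W$ on every lap.

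Lift the clock to $\R$ with $s_0\in[0,P)$, and call $\{jP\le s<(j+1)P\}$ \emph{lap} $j$. Given words $\bw=(w^0,\dots,w^{J-1})$, extended periodically in $j$, let $b_\bw$ equal $b_{w^j}$ on lap $j$. This field is smooth. Let $\Q_\bw$ be the law of the diffusion with this drift, started from $\xi_{w^0}$ on lap $0$. Paths on the torus lift uniquely, so we regard $\Q_\bw$ as a law on torus paths. It does not depend on $\W$. Put $\Q_\W:=|\W|^{-J}\sum_{\bw\in\W^J}\Q_\bw$. We claim that, for every $\W$,
\begin{align}\label{eq:claim}
 \TV(\Q_\W,\Prob_\W)\le C/J+J^2\,\negl.
\end{align}

The lemma follows from this claim. Under both $\Q_\circ$ and $\E_\sigma\Q_\sigma$, the addresses (first $n$ bits) of the $J$ words are independent and uniform. Given distinct addresses, the last bits are independent and uniform under both. Hence $\TV(\Q_\circ,\E_\sigma\Q_\sigma)\le J^22^{-n}$. We combine this with~\eqref{eq:claim} and take $c_0$ small.

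It remains to prove~\eqref{eq:claim}. Fix $\bw\in\W^J$ and work under $\Q_\bw$, whose generator is denoted by $\A_\bw$.

\paragraph{The path stays in its tubes:} With the clock taken modulo $JP$, the density equal to $\xi_{w^j}/J$ on lap $j$ is stationary. The initial density is at most $J$ times this density, and so is the density at every later time. On lap $j$ define
\[
 V:=\sum_i\big(1-\zeta(4z_i^{w^j}/\sqrt n)\big).
\]
This function is smooth and nonnegative. It is at least one outside $\Tube_{w^j}$, and it vanishes where $\max_i|z_i^{w^j}|\le3\sqrt n/4$. By Dynkin's formula and~\eqref{eq:tail}, the probability of being outside the tube of the current lap at some time in $[0,T]$ is at most
\[
 \E V(X_0)+\int_0^T\E|\A_\bw V(X_t)|\,dt\le J^2\,\negl.
\]
The clock drift lies in $[\frac12,\frac32]$. By Chebyshev's inequality, $T/4\le s_T-s_0\le2T$ except with probability $C/J$. In that case the index $k$ of the final lap satisfies $1\le k<J$.

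\paragraph{The likelihood ratio telescopes:} Let $\omega:[0,P)\to[0,1]$ be smooth with bounded first and second derivatives, equal to $1$ on $[0,P/2]$ and to $0$ on $[P/2+1,P)$. Extend it periodically, and define on lap $j$
\[
 \Phi:=j\log|\W|+\omega(s)\log\pi_{w^j}.
\]
Near $s=jP$ we have $\pi_w=1/|\W|$, so $\Phi=(j-1)\log|\W|$ on both sides. Thus $\Phi$ is smooth. When $s-jP\in[P/2,P/2+1]$, every other word is separated from $w^j$. By Lemma~\ref{lem:tube}(a),
\begin{align}\label{eq:gate}
 \log\pi_{w^j}\text{ and its first two derivatives are negligible on this part of }\Tube_{w^j}.
\end{align}
Together with Lemma~\ref{lem:tube}(b) and (c), this shows that throughout the tubes
\begin{align}\label{eq:Phi}
 b_\bw-b_\W\approx2\lambda\nabla\Phi,\qquad\A_\bw\Phi\approx\lambda|\nabla\Phi|^2.
\end{align}
Girsanov's theorem and It\^o's formula give
\begin{align*}
 \log\frac{d\Q_\bw}{d\Prob_\W}
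 &=\log\frac{\xi_{w^0}}{\xi_\W}(X_0)+\int_0^T\frac{b_\bw-b_\W}{\sqrt{2\lambda}}\cdot dB_t+\int_0^T\frac{|b_\bw-b_\W|^2}{4\lambda}\,dt\\
 &=\log\big(|\W|\pi_{w^0}(X_0)\big)+\Phi(X_T)-\Phi(X_0)+\mathrm{Err},
\end{align*}
where
\[
 \mathrm{Err}:=\int_0^T\frac{b_\bw-b_\W-2\lambda\nabla\Phi}{\sqrt{2\lambda}}\cdot dB_t+\int_0^T\Big(\frac{|b_\bw-b_\W|^2}{4\lambda}-\A_\bw\Phi\Big)dt.
\]
Stop both integrals at the first exit from the tubes. By~\eqref{eq:Phi} and the It\^o isometry, the stopped error has expected absolute value at most $J\,\negl$.

Let $\mathcal H$ be the set of pairs $(\bw,X)$ for which the path stays in its tubes, $1\le k<J$, and $|\mathrm{Err}|\le1/J$. By the preceding bounds and Markov's inequality, the complement of $\mathcal H$ has probability at most $C/J+J^2\,\negl$ under each $\Q_\bw$. Substituting the definition of $\Phi$, we find on $\mathcal H$ that
\begin{align}\label{eq:LR}
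 \frac{d\Q_\bw}{d\Prob_\W}\le e^{1/J}\,|\W|^{k+1}\,\pi_{w^0}(X_0)^{1-\omega(s_0)}\,\pi_{w^k}(X_T)^{\omega(s_T)}.
\end{align}

\paragraph{Reading the words from the path:} Put $\tau_j:=T\wedge\inf\{t\ge0:s_t\ge jP+P/2\}$. When $1\le k<J$, define a probability distribution on $\W^J$ by
\[
 \Gamma(\bw\mid X):=|\W|^{-(J-k-1)}\prod_{j=0}^k\pi_{w^j}(X_{\tau_j}).
\]
Otherwise let $\Gamma(\cdot\mid X)$ be uniform. On $\mathcal H$, the bound~\eqref{eq:gate} shows that each factor with $s_{\tau_j}=jP+P/2$ is at least $e^{-\negl}$. Only two other cases occur.
\begin{itemize}
\item If $j=0$ and $s_0>P/2$, the factor is $\pi_{w^0}(X_0)$. It is at least $e^{-\negl}\pi_{w^0}(X_0)^{1-\omega(s_0)}$, because either $\omega(s_0)=0$ or~\eqref{eq:gate} applies.
\item If $j=k$ and the clock has not reached $kP+P/2$, the factor is $\pi_{w^k}(X_T)$, and $\omega(s_T)=1$.
\end{itemize}
Since $\pi_w\le1$, comparison with~\eqref{eq:LR} yields
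\[
 |\W|^{-J}\,\Q_\bw(dX)\le e^{1/J+J\,\negl}\;\Gamma(\bw\mid X)\,\Prob_\W(dX)\qquad\text{on }\mathcal H.
\]
Apart from the exponential factor, both sides are probability measures on pairs $(\bw,X)$. If probability measures satisfy $Q\le e^{u}Q'$ on $\mathcal H$ for some $u\ge0$, then $\TV(Q,Q')\le Q(\mathcal H^c)+u$. Passing to the marginal laws of $X$ proves~\eqref{eq:claim}.

\subsubsection{Proof of Lemma~\ref{lem:value}}\label{sec:proof-value}

Write $t:=s-7n(n+1)$, $z:=y_{n+1}/h$ and $w_*:=w_{n+1}$. The features and the reward will be supported in the \emph{window} $\{|t|<\ell+1\}$. There $\mu_i=3\sqrt n$ for $i\le n$, and $\mu_{n+1}=\mu(t)$. By Lemma~\ref{lem:profile}(a) we have $|\log\mu|\le2\gamma(\ell+1)$ in the window. Consequently $\defect=0$ there, the functions $\mu^{\pm1}$, $(\mu')^{\pm1}$ and $\lambda\mu''$ are bounded by $C$, and~\eqref{eq:gamma} holds.

Let $\mathcal G$ be the part of the window where $|z|<3\sqrt n$. It contains the intersection of the window with any tube. Put $\theta_\W:=\sum_{w\in\W}\pi_ww_*$. By the definition of $b_w$ and~\eqref{eq:common}, the generators act on functions of $(t,z)$ in $\mathcal G$ as
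\begin{align}\label{eq:gen}
 \A_w=\Abar+w_*\D,\qquad\A_\W=\Abar+\theta_\W\D,
\end{align}
where
\begin{align*}
 \Abar&:=\lambda\partial_t^2+(1-2\lambda\mu\mu')\partial_t+\gamma\partial_z^2-(\gamma-\lambda\mu'^2)z\partial_z,\\
 \D&:=2\gamma\mu\,\partial_z+2\lambda\mu'z\,\partial_t=2\lambda\nabla(\mu z)\cdot\nabla.
\end{align*}
The symbol $\nabla$ always refers to the original coordinates $(s,y)$.

\paragraph{The features:} For $t$ in the window, put
\[
 F(t):=\frac{(\beta-\Abar)\chi(t)}{2\gamma\mu(t)},\qquad\vartheta(t):=\int_0^t\frac{\gamma\mu}{\mu'}.
\]
Then $\vartheta'\in[\frac12,2]$. Let $\widetilde F:=F\circ\vartheta^{-1}$, extended by zero, and define
\[
 \psi_1:=\zeta(z/\sqrt n)\int_0^z\widetilde F\Big(\vartheta(t)-\frac\lambda2(z^2-u^2)\Big)du,\qquad\psi_2:=\chi(t)\,\theta_\circ.
\]
As $\lambda n$ is small, $\psi_1$ vanishes for $|t|\ge\ell+\frac12$, and so extends smoothly by zero. Differentiating under the integral gives $\partial_z\psi_1+\lambda z\,\partial_t\psi_1/\vartheta'=F$ in $\mathcal G$. Equivalently,
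\begin{align}\label{eq:transport}
 \D\psi_1=(\beta-\Abar)\chi\qquad\text{in }\mathcal G.
\end{align}

The function $\theta_\circ=\tanh\big((U(z+\mu)-U(z-\mu))/2\big)$ depends only on $(t,z)$, and equals $\tanh(\mu z)$ in $\mathcal G$. There $\Abar(\mu z)=-z\,\defect=0$ and $\D(\mu z)=2\lambda|\nabla(\mu z)|^2$. By the chain rule,
\[
 \A_\circ\theta_\circ=(1-\theta_\circ^2)\big\{\theta_\circ\D(\mu z)-2\lambda\theta_\circ|\nabla(\mu z)|^2\big\}=0.
\]
The product rule then gives
\begin{align}\label{eq:Apsi2}
 \A_\circ\psi_2=\theta_\circ(\Abar\chi+\theta_\circ\D\chi)+(1-\theta_\circ^2)\D\chi=\theta_\circ\Abar\chi+\D\chi\qquad\text{in }\mathcal G.
\end{align}

\paragraph{The value functions:} Define $r:=(\beta-\A_\circ)(\psi_1+\psi_2)$, so that $\fs_\circ=\psi_1+\psi_2$. The derivative bounds on $\psi_1$, $\psi_2$ and $r$ follow from Lemmas~\ref{lem:profile} and~\ref{lem:reg}. By~\eqref{eq:gen}--\eqref{eq:Apsi2}, for either sign $w_*$ we have in $\mathcal G$
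\begin{align}\label{eq:reward}
 r=(\beta-\Abar)\psi_1-\D\chi=(\beta-\Abar-w_*\D)(\psi_1+w_*\chi).
\end{align}
Fix $\sigma$ and put $g_\sigma:=\psi_1+\chi\theta_\sigma$. Distinct words of $\W_\sigma$ have distinct addresses, so they are separated throughout the window. By Lemma~\ref{lem:tube}(a), for $w\in\W_\sigma$ the function $\theta_\sigma-w_*$ and its first two derivatives are negligible on the part of $\Tube_w$ in the window.

By~\eqref{eq:gen} and~\eqref{eq:reward}, the residual $(\beta-\A_\sigma)g_\sigma-r$ is therefore negligible on each such $\Tube_w$. It is at most $M^C$ everywhere, so by~\eqref{eq:tail} it is negligible in $\mathbb{L}^2(\xi_\sigma)$. Inequality~\eqref{eq:stability} now gives $\nH[\xi_\sigma]{\fs_\sigma-g_\sigma}\approx0$. Splitting in the same way into the tubes and their complements,
\[
 \nH[\xi_\sigma]{\chi\theta_\sigma}^2\approx\frac1P\int(\chi^2+\chi'^2).
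\]
In view of~\eqref{eq:chi}, part (a) holds with $\app_0^2:=2(1+2\varepsilon_0)/P$.

\paragraph{The size of $\nabla\psi_2$:} Both features depend only on $(t,z)$ and are odd in $z$. The law of $(t,|z|)$ is the same under every $\xi_w$. This proves the first claim of (b).

By~\eqref{eq:Apsi2} we have $|\A_\circ\psi_2-\theta_\circ\chi'|\le C\lambda\sqrt n$ in $\mathcal G$, and $\xi_\circ(\mathcal G)\le C/P$. Under $\xi_w$, the conditional law of $w_*z$ given $t$ is within negligible total variation of $\mathcal N(\mu(t),1)$. Hence~\eqref{eq:energy} and~\eqref{eq:gamma} give
\[
 \lambda\nL[\xi_\circ]{\nabla\psi_2}^2=-\iL[\xi_\circ]{\A_\circ\psi_2}{\psi_2}
 \ge-\frac1P\int\chi\chi'\,\Theta(\mu)-\frac{C\lambda\sqrt n}P-\negl\ge\frac{1-2\varepsilon_0}{2P}.
\]
Since $(1-2\varepsilon_0)/(1+2\varepsilon_0)\ge1-\varepsilon/2$, this completes (b).

\paragraph{Conditioning and normalization:} Let $\|\cdot\|_{\mathcal B}$ be the Lebesgue $\mathbb{L}^2$ norm on the box $\mathcal B:=\{|t|\le\ell,\ |z|\le1\}$. On this box the density of $(t,z)$ is at least $c/P$, and $|\psi_1-F(t)z|\le C(1+\beta)\lambda$. Moreover $2\gamma\mu F=\beta\chi-\chi'+O(\lambda)$ and $\int\chi\chi'=0$, so $\|\psi_1\|_{\mathcal B}\ge c(1+\beta)$. For $\mu$ in a compact subset of $(0,\infty)$, the function $\tanh(\mu z)$ is bounded away from the multiples of $z$ in $\mathbb{L}^2[-1,1]$. Thus $g:=a_1\psi_1/(1+\beta)+a_2\psi_2$ satisfies
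\[
 \|g\|_{\mathcal B}\ge c|a_2|-C\lambda|a_1|\qquad\text{and}\qquad\|g\|_{\mathcal B}\ge c|a_1|-C|a_2|.
\]
Add a small multiple of the second inequality to the first. As $\lambda$ is small, this gives $\|g\|_{\mathcal B}\ge c(|a_1|+|a_2|)$, which implies (c).

Finally, divide $r$, $\psi_1$, $\psi_2$ and $\app_0$ by $\max(1,\|r\|_\infty)\le M^C$. This ensures $|r|\le1$ and preserves all the other claims.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

In this proof $C$ is universal. The population versions of~\eqref{eq:est1} and~\eqref{eq:est2} are
\begin{align}\label{eq:pop}
 \iL{(\beta'-\A)(\bar f_1-\fs)}{g}=0,\qquad
 \iH{\bar f_2-f_0}{g}=-\iL{\fs-f_0}{\Delta g}\qquad(g\in\K),
\end{align}
where $f_0$ is the $\mathbb{L}^2(\xi)$ projection of $\fs$ onto $\K$. The first uses the identity $(\beta'-\A)\fs=r+(\beta'-\beta)\fs$. Express these equations, and the normal equations for $\widetilde f$ and $f_0$, in an $\mathbb{H}^1(\xi)$-orthonormal basis of $\K$. The estimators do not depend on the choice of basis.

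\begin{lemma}\label{lem:coef}
If $\eta\le1$ and $T\ge4$, every entry of the empirical matrices and right-hand sides is within $M^C(\eta+T^{-1/2})$ of its population value, in root mean square.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:coef}.

By~\eqref{eq:energy},
\begin{align}\label{eq:form}
 \lambda^{-1}\iL{(\beta'-\A)f}{g}=\iH{f}{g}+\iL{\kappa f-\lambda^{-1}v\cdot\nabla f}{g}.
\end{align}
Hence the population matrix for $\bar f_1$ has symmetric part at least $\lambda I$. The system for $(f_0,\bar f_2-f_0)$ is block triangular. Its diagonal blocks are the $\mathbb{L}^2$ Gram matrix, which is at least $M^{-2}I$, and the identity. All entries are bounded by $M^C$, so both inverses have norm at most $M^C$. Lemma~\ref{lem:coef}, Markov's inequality and a Neumann series show that, with probability at least $1-\delta$, the empirical systems are invertible and
\[
 \nH{\fh_i-\bar f_i}\le M^C\big(\eta+(\delta T)^{-1/2}\big),\qquad i=1,2.
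\]

Let $f^\dagger$ be the $\mathbb{H}^1(\xi)$ projection of $\fs$ onto $\K$. Put $D:=\fs-f^\dagger$ and $e_i:=\bar f_i-f^\dagger$. Then $\nH{\bar f_i-\fs}^2=(\app^*)^2+\nH{e_i}^2$, so it remains to bound $e_1$ and $e_2$.

\paragraph{Shifted LSTD:} Take $g=e_1$ in~\eqref{eq:pop}. By~\eqref{eq:form} and $\iH{D}{e_1}=0$,
\[
 \nH{e_1}^2+\kappa\nL{e_1}^2=\iL{\kappa D-\lambda^{-1}v\cdot\nabla D}{e_1}.
\]
The functions $D$ and $v\cdot\nabla D$ are orthogonal by~\eqref{eq:energy}, so $\nL{\kappa D-\lambda^{-1}v\cdot\nabla D}\le\kappa\app^*$. Therefore
\[
 \nH{e_1}^2\le\kappa\nL{e_1}\big(\app^*-\nL{e_1}\big)\le\frac\kappa4(\app^*)^2.
\]

\paragraph{Corrected Monte Carlo:} The function $D_0:=\fs-f_0$ is $\mathbb{L}^2(\xi)$-orthogonal to $\K$, and $\nL{D_0}\le\app^*$. Integration by parts gives $\iH{D_0}{g}=-\iL{D_0}{\Delta g+\nabla\log\xi\cdot\nabla g}$ for $g\in\K$. Subtracting this from~\eqref{eq:pop} with $g=e_2$ yields
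\[
 \nH{e_2}^2=\iH{\bar f_2-\fs}{e_2}=\iL{D_0}{\nabla\log\xi\cdot\nabla e_2}\le L\,\app^*\nH{e_2}.
\]
So $\nH{e_2}\le L\app^*$, and the theorem is proved.

\section{Discussion}\label{sec:discussion}

Ellipticity removes the effective horizon from the Sobolev approximation factor, but the P\'eclet number takes its place. The cost $\kappa/4$ comes from the data and not from the algorithm. A trajectory shows which outcomes follow which states, but it need not show whether moving the state would have changed the outcome.

Several questions remain open.
\begin{itemize}
\item Our constant is sharp only as $\kappa\to\infty$, and the bounds in terms of $L$ differ by a factor of order $\log^2L$. We do not know the optimal factor at a fixed P\'eclet number.
\item The hard instances have dimension at least of order $\log\kappa$. In a fixed low dimension one can hope to do better by estimating the dynamics. It would be interesting to find the trajectory length at which this becomes possible.
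\item As in~\cite{Mou25}, the data consist of states and rewards. Recorded random actions provide interventions, to which our lower bound does not apply. How much exploration is needed to reduce the factor to a constant?
\end{itemize}

\appendix
\section{Proofs of some auxiliary results}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Solve the system
\[
 u'=qu,\qquad\lambda q'=\gamma-q+\lambda q^2(u^2-1)
\]
from the initial value $(u,q)=(e^{-n}/2,\gamma)$. While $u\le5\sqrt n$ and $q\in[\gamma/2,2\gamma]$, the last term has size at most $100\lambda\gamma^2n<\gamma/2$. So $q$ stays in $[\gamma/2,2\gamma]$ until $u$ reaches $5\sqrt n$, which happens in finite time. Stop there, and translate time so that $u(0)=1$. Since $q\ge\frac12$, the interval of definition lies in $[-3n,3n]$. From $u''=(q'+q^2)u$ we get
\[
 \lambda u''+u'=(\gamma+\lambda u'^2)u.
\]
In particular $|u'|+\lambda|u''|\le Cu$. Differentiating the system repeatedly gives $|u^{(k)}|\le M^{C_k}$.

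Let $H$ be smooth and nondecreasing, with $H=0$ on $[0,e^{-n}]$, $H(u)=u$ on $[2e^{-n},2\sqrt n]$ and $H=3\sqrt n$ on $[4\sqrt n,\infty)$. By rescaling two fixed transition functions, we can arrange that $|u^{k-1}H^{(k)}(u)|\le C_k$ for $k\ge1$. Put $\mu:=H(u)$, extended by constants. Then $|\mu'|+\lambda|\mu''|\le Cu$ on the interval of definition, and all three claims follow.

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Each $y_i$-derivative of $\log\xi_w$ is at most $C\sqrt n/h$ in size, and the clock derivative is at most $Cn$. Each $y_i$-component of $c_w^\pm$ is at most $Ch\sqrt n$. This gives the first two bounds when $\W=\{w\}$. They extend to every $\W$, because $b_\W$, $v_\W$ and $\nabla\log\xi_\W$ are averages, with weights $\pi_w$, of the corresponding fields for single words.

By Lemma~\ref{lem:profile}, the derivatives of order $k\ge1$ of $\log\xi_w$, $c_w^\pm$ and $b_w$ are bounded by $M^{C_k}$. The bounds for $\pi_w$ follow by induction from
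\[
 \nabla\pi_w=\pi_w\Big(\nabla\log\xi_w-\sum_{w'}\pi_{w'}\nabla\log\xi_{w'}\Big).
\]
The bounds for $b_\W$ then follow from the product rule.

For the Poincar\'e inequality, let $\varphi$ be a density on $[-P/2,P/2]$ that is nonincreasing in $|y|$. By Cauchy--Schwarz and Fubini,
\[
 \int(f(y)-f(0))^2\varphi(y)\,dy\le\int\varphi(y)\,y\int_0^yf'(u)^2\,du\,dy\le\frac{P^2}8\int f'^2\varphi.
\]
This applies to the uniform density and to $\varphi\propto e^{-U(y/h)}$, and by tensorization to their product. The law $\xi_w$ is the image of this product under the $2$-Lipschitz map $(s,y)\mapsto(s,(y_i+hw_i\mu_i(s))_i)$. Hence $\mathrm{var}_{\xi_w}(f)\le\frac{P^2}2\nL[\xi_w]{\nabla f}^2$.

All the densities $\xi_w$ coincide on the set where the clock is within distance $1$ of zero, and this set has mass $2/P$. Let $\bar f$ be the conditional mean of $f$ on it. By Jensen's inequality, $\E_{\xi_w}(f-\bar f)^2\le(1+P/2)\,\mathrm{var}_{\xi_w}(f)$. Averaging over $w\in\W$ gives $\rho_*^{-1}\le P^3$.

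\subsection{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

Note that $N\eta\ge T/4$. Let $|\phi|\le M^C$. By~\eqref{eq:stability}, the average of $\phi(X_{k\eta})$ over $k<N$ has variance at most $M^C/T$, and it is unbiased.

Next consider the terms $\phi(X_{k\eta})R_{(k+j)\eta}$ for a fixed $j$. Two such terms whose indices differ by $i>j$ have covariance at most $M^Ce^{-\lambda\rho_*(i-j)\eta}$. Their average therefore has variance at most $M^C(1+j\eta)/T$. By Minkowski's inequality, the average of $\phi(X_{k\eta})G_k$ has standard deviation at most
\[
 M^CT^{-1/2}\sum_j\nu_j\sqrt{1+j\eta}\le M^CT^{-1/2},
\]
after increasing $C$. Its bias relative to $\iL{\phi}{\fs}$ is at most $\|\phi\|_\infty\beta^{-1}(\eta\|\A r\|_\infty+e^{-\beta N\eta})\le M^C(\eta+T^{-1})$.

The remaining entries are averages of $g(X_{k\eta})\big(f(X_{(k+1)\eta})-f(X_{k\eta})\big)/\eta$, for basis functions $f$ and $g$. Each term is the sum of $\phi(X_{k\eta})$, with $\phi=g\,(\mathcal P_\eta f-f)/\eta$, and a martingale difference. We have $|\phi|\le\|g\|_\infty\|\A f\|_\infty\le M^C$. By It\^o's formula, the martingale difference has variance at most $M^C/\eta$. So the average has variance at most $M^C/T$. Finally, let $\A^*=\lambda\Delta+(2\lambda\nabla\log\xi-b)\cdot\nabla$ be the adjoint of $\A$ in $\mathbb{L}^2(\xi)$. The bias relative to $\iL{g}{\A f}$ is
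\[
 \Big|\frac1\eta\int_0^\eta\iL{\mathcal P_t^*g-g}{\A f}\,dt\Big|\le\eta\,\nL{\A^*g}\nL{\A f}\le M^C\eta.
\]

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:factor}}

For attainability, apply Theorem~\ref{thm:upper} with $\min(\kappa,2M^2)$ in place of $\kappa$, with $\delta=1/4$, and with $T=\eta^{-1}=M^p$ for a large universal $p$. Use whichever estimator has the smaller factor.

Conversely, let $\alpha$ be attainable with exponent $p$, and let $c,C$ be the constants of Theorem~\ref{thm:lower}. Choose
\[
 \beta=1,\qquad M=\frac1\lambda=\min\Big\{\frac\kappa{1+\varepsilon},\ \frac{c'L^2}{\log^2L}\Big\},\qquad d=\lceil C'\log M\rceil,
\]
where $C':=\max(C,Cp/c)$. Take $c'$ so small that $Cd/\sqrt\lambda\le L$. For large $\kappa$ and $L$, condition~\eqref{eq:range} holds, $(M^C)^p\le e^{cd}$, and $e^{-cd}<\frac12$.

Apply the estimator for the parameters $(\kappa,L,M^C)$. Its additive error is $M^{-C}\le\app_0$, so the right side of Theorem~\ref{thm:lower}(c) exceeds $1/4$. For some $\sigma$, the event on the left side therefore meets the event on which the estimator succeeds. Hence
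\[
 \sqrt{\alpha(\kappa,L)}+1\ge\sqrt{(1-\varepsilon)/(4\lambda)}.
\]
For large $\kappa$ and $L$ this gives $\alpha(\kappa,L)\ge(1-2\varepsilon)/(4\lambda)$. Running the argument with $\varepsilon/3$ in place of $\varepsilon$ proves the claim.

\subsection{Proof of Corollary~\ref{cor:gradient}}

Take $\mathsf u:=\nabla\psi_2/\|\nabla\psi_2\|_\infty$. As $\lambda$ is small, Lemma~\ref{lem:value}(b) gives $\nL{\nabla\psi_2}\ge2\app_0$. By parts (a) and (b) of that lemma,
\[
 \|\nabla\psi_2\|_\infty(\mathcal J_\circ-\mathcal J_\sigma)
 =\nL{\nabla\psi_2}^2-\iL[\xi_\sigma]{\nabla\psi_2}{\nabla(\fs_\sigma-\psi_1)}\ge2\app_0^2.
\]
So $\mathcal J_\circ-\mathcal J_\sigma\ge2M^{-C}$ for every $\sigma$, once $C$ is large enough. An estimate with error below $M^{-C}$ therefore decides correctly between $\Prob_\circ$ and $\E_\sigma\Prob_\sigma$. By Lemma~\ref{lem:TV}, the two error probabilities of any such test sum to at least $1-e^{-cd}$.

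\end{document}
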